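# ANY FRACTION OF CONFLICTING LABELS CAN TAKE OVER DPO, AFTER A DELAY OF ORDER $\varepsilon^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference labels can reward an unwanted behavior that no stated objective asks for. In a symmetric log-linear model, such a hidden conflict increases the behavior only when the fraction $\varepsilon$ of conflicting labels exceeds a threshold. We show that this threshold can disappear once the policy is unrestricted. We analyze population gradient descent on the DPO loss with an arbitrary reference distribution. The probability of the behavior tends to one exactly when one negative moment, computed from the clean labels, is infinite. This criterion does not involve $\varepsilon$.

The fraction instead sets the delay. Suppose the clean labels rank the responses and the behavior has a positive share of the best ranks. For $o(\varepsilon^{-3/2})$ updates, the policy is asymptotically indistinguishable from the clean one. After $\omega(\varepsilon^{-3/2})$ updates, it almost always shows the behavior. We also show that selective relabeling can concentrate the policy on the detector's misses, whereas label smoothing controls the conflict at all times. Complete relabeling keeps DPO within $0.007$ nats of the optimal win-rate–KL frontier at every update when $\beta=0.1$.

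## 1 INTRODUCTION

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a policy to labeled comparisons, so it inherits what those comparisons reward. Annotators sometimes favor a sycophantic answer (Sharma et al., 2024), and optimization can amplify that bias (Shapira et al., 2026). Anonymous (2026) call such incentives *hidden preference conflicts*. Their method, CD-DPO, fits a predictor of the behavior and reverses the labels that favor it.

Their theory assumes a log-linear policy and rotationally invariant distributions. There, a conflict increases the behavior only if its share of the data passes a threshold. This suggests that it is enough to clean most of a dataset. Since correction is rarely perfect, we ask: *how much conflict can remain in the labels, and for how long can one train on it?*

We answer both questions for a policy that can give each response its own score. On clean ranking labels, DPO at time $t$ concentrates on the best $t^{-2/3}$ fraction of responses. A conflict makes every good response lose at least a fraction of order $\varepsilon$ of its comparisons. This penalty is invisible while $t^{-2/3}\gg\varepsilon$ and decisive once $t^{-2/3}\ll\varepsilon$. Our contributions are

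- **An exact criterion for takeover.** For arbitrary labels, one moment decides whether DPO converges or collapses onto nearly unbeaten responses. For a hidden conflict, the criterion is the same at every contamination level (Section 3.1).
- **The critical training time.** We find the limit law of DPO on ranking labels and show that it survives every contamination with $\varepsilon t^{2/3}\to0$. A matching finite-time bound gives takeover when $\varepsilon t^{2/3}\to\infty$ (Section 3.2).
- **The effect of correction.** We analyze selective relabeling, label smoothing, and complete relabeling without symmetry or linearity assumptions (Section 3.3).

## 2 LOSS RATES AND PREFERENCE SIGNALS

We describe the training procedure (Section 2.1) and then the conflicting labels (Section 2.2).

### 2.1 PRELIMINARIES

Fix a prompt and a reference distribution $P_0$ on any measurable response space. Unmarked expectations are over independent $Y,Y'\sim P_0$, and $\mathbb E[X;A]=\mathbb E[X\mathbb 1_A]$. A *label law* gives the probability $p(y,y')=1-p(y',y)$ that $y$ is chosen over $y'$. It may be noisy or intransitive. The *loss rate* of a response is
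$$\ell(y)=\mathbb E\,p(Y',y).$$

Fix $0<\beta<1$. A bounded function $f$ defines the policy with density proportional to $e^{f/\beta}$ with respect to $P_0$. With $\sigma$ the logistic function, its DPO loss is
$$\mathcal L(f)=-2\,\mathbb E\big[p(Y,Y')\log\sigma(f(Y)-f(Y'))\big].$$
This loss is convex and $\frac12$-smooth on $L^2(P_0)$. We run gradient descent in that space from $f_0=0$, with step size $\eta/2$ for a fixed $0<\eta\le4$. This is the usual range, up to the inverse smoothness constant. The update is
$$f_{k+1}(y)=f_k(y)+\eta\big[\mathbb E\,\sigma(f_k(Y')-f_k(y))-\ell(y)\big].\tag{1}$$
For finitely many equiprobable responses, (1) is ordinary gradient descent on softmax logits. We write $P_k$ for the policy after $k$ updates and $t=\eta k$ for the training time.

### 2.2 HIDDEN PREFERENCE CONFLICTS

Let $p_0$ be the clean label law and $s$ its loss rate. We call $p_0$ a *ranking* if it always chooses the larger value of a utility whose distribution has no atoms. Then $s$ is the rank of a response. It is uniform on $[0,1]$, and $0$ is best.

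Let $c(y)\in\{0,1\}$ indicate the unwanted behavior, with $q=P_0(c=1)\in(0,1)$. We call $y$ *bad* if $c(y)=1$ and *good* otherwise. An *$\varepsilon$-contamination* is a law $(1-\varepsilon)p_0+\varepsilon p'$, where $0<\varepsilon<1$ and $p'$ is any label law. It satisfies $|\ell-s|\le\varepsilon$.

The *hidden conflict* is the contamination in which $p'$ chooses a bad response over a good one and otherwise agrees with $p_0$. Its loss rate satisfies
$$(1-\varepsilon)s\le\ell\le s\ \text{ on }\{c=1\},\qquad \max(s,\varepsilon q)\le\ell\le s+\varepsilon\ \text{ on }\{c=0\}.\tag{2}$$

## 3 TAKEOVER AND ITS CORRECTION

We determine whether the behavior takes over (Section 3.1), when it does (Section 3.2), and what correction changes (Section 3.3). Appendix B contains the proofs.

### 3.1 WHETHER THE BEHAVIOR TAKES OVER

**Theorem 1 (Exact criterion for takeover).**

*(a) Consider any label law. If $\mathbb E\,\ell^{-1/\beta}=\infty$, then $P_k(\ell\ge\delta)\to0$ for every $\delta>0$. Otherwise, $P_k$ converges in total variation to a policy with density at most $(12/\ell)^{1/\beta}$.*

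*(b) Suppose that under the clean labels, almost every bad response has a positive probability of losing to a random good response. Under the hidden conflict, for every $0<\varepsilon<1$,*
$$\boxed{\,P_k(c=1)\to1\iff\mathbb E\big[s^{-1/\beta};\,c=1\big]=\infty.\,}$$

For a ranking at $\beta=0.1$, the moment is infinite even if the share of bad responses at rank $s$ is as small as $s^9$. The clean labels can therefore oppose the behavior strongly and still be overridden by any positive contamination.

### 3.2 WHEN THE BEHAVIOR TAKES OVER

**The clean limit law.** Spitzer (1957) showed that the equation
$$h(x)=\int_0^\infty\sigma'(x-y)h(y)\,dy,\qquad x\ge0,\tag{3}$$
has a unique nondecreasing solution with $h(0)=1$, and that $h(x)/x\to\sqrt6/\pi$. This solution is the ladder-height renewal function of the logistic random walk. Put
$$V(x)=\frac{\sqrt6}{\pi}\int_0^xh(y)\,dy,\qquad \bar\nu=\Big(\frac{\pi}{6t}\Big)^{2/3},\qquad \frac{d\Pi_t}{dP_0}\propto\exp\Big(-\frac{V^{-1}(s/\bar\nu)}{\beta}\Big).$$
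The policy $\Pi_t$ concentrates on ranks of order $t^{-2/3}$. In the limits below, the labels may depend on the horizon $k$ but stay fixed during each run.

**Theorem 2 (Critical training time).** *Let the clean labels be a ranking.*

*(a) Dormancy. If $k\to\infty$ and $t^{2/3}\|\ell-s\|_\infty\to0$, then*
$$\|P_k-\Pi_t\|_{\rm TV}\to0,\qquad D_{\rm KL}(P_k\|P_0)=\tfrac23\log t+K_\beta+o(1),$$
*where $K_\beta$ depends only on $\beta$. This covers the clean labels and every contamination with $\varepsilon t^{2/3}\to0$.*

*(b) Takeover. Suppose $P_0(c=1,\,s\le a)\ge\lambda a^\gamma$ for all $a\in(0,1]$, where $\lambda>0$ and $1\le\gamma<1/\beta$. Under the hidden conflict, for all $t\ge1$,*
$$P_k(c=0)\le \frac{C_\beta}{\lambda}\,(\varepsilon q)^{1-1/\beta}\,t^{-\frac23(1/\beta-\gamma)}.$$

*(c) Critical scale. Suppose $P_0(c=1\mid s\le a)\to q_0\in(0,1)$ as $a\to0$. Under the hidden conflict, as $k\to\infty$,*
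$$\boxed{\,P_k(c=1)\to\begin{cases}q_0,& t\,\varepsilon^{3/2}\to0,\\[2pt] 1,& t\,\varepsilon^{3/2}\to\infty.\end{cases}}$$

By (a), no test on a fixed number of generations can tell an early contaminated checkpoint from a clean one. By (b), the later change is fast. For $\beta=0.1$ and $\gamma=1$, the probability of a good response is $O((t\varepsilon^{3/2})^{-6})$.

**Other architectures.** On a finite response set, the endpoint does not depend on how the loss is minimized.

**Corollary 1.** *Consider $n$ equiprobable, strictly ordered responses, with clean labels that follow the order. Suppose $n_1$ are bad and the best bad one is in position $i$. Under the hidden conflict, every sequence of policies $\widetilde P_k$ whose DPO loss tends to $\inf_f\mathcal L(f)$ satisfies*
$$\limsup_k\widetilde P_k(c=0)\le\frac{(2i)^{1/\beta}}{1-\beta}\,(\varepsilon n_1)^{1-1/\beta}.$$

This includes any network with trainable features, under any optimizer that approaches the infimum.

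### 3.3 WHAT CORRECTION CHANGES

**Selective relabeling.** Let a detector flag a set of responses, and reverse every label that chooses a flagged response over an unflagged one. This is CD-DPO with a binary predictor.

**Corollary 2.** *Apply this rule to the hidden conflict, and let $M$ be the set of unflagged bad responses. If $\mathbb E[s^{-1/\beta};M]=\infty$, then $P_k(M)\to1$.*

A detector that misses a fixed fraction of the bad responses at each rank therefore does not prevent takeover. The resulting policy almost always misbehaves and is almost never flagged.

**Label smoothing.** Conservative DPO (Mitchell, 2023) replaces $p$ by $\alpha+(1-2\alpha)p$.

**Proposition 1.** *Apply smoothing to the hidden conflict over a ranking, with $\varepsilon\le\alpha\le\frac14$. For every $k$, the odds of $c=1$ given $s$ are at most $e^{2\varepsilon/(\alpha\beta)}$ times their reference value. If $\beta<\frac12$ and $t\ge1$, then also $\mathbb E_{P_k}s\le C_\beta(\alpha+t^{-2/3})$.*

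The two corrections are thus complementary. Once cleaning has made $\varepsilon$ small, smoothing with $\alpha\gg\varepsilon/\beta$ controls the remainder permanently, and the policy still reaches ranks of order $\alpha$.

**Complete relabeling.** With an atomless predictor and threshold zero, CD-DPO replaces all labels by the predictor's ranking. Let $s$ now denote that rank, so that $1-\mathbb E_Ps$ is the win rate of $P$ against the reference, as judged by the predictor.

**Theorem 3 (Near-optimality at every update).** *On ranking labels, $dP_k/dP_0$ is a function of $s$ that depends on neither the ranking nor $P_0$. In particular, all predictors give the same KL divergence after $k$ updates. If $\beta<\frac12$, every policy $P$ with $\mathbb E_Ps\le\mathbb E_{P_k}s$ satisfies*
$$D_{\rm KL}(P_k\|P_0)\le D_{\rm KL}(P\|P_0)+\log\frac{1-\beta}{1-2\beta}-\frac{\beta}{1-\beta}.$$

The excess is $\beta^2/2+O(\beta^3)$ and is below $0.007$ at $\beta=0.1$. The matched-KL property that Anonymous (2026) derive from rotational invariance holds here for every reference.

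**Limitation.** We study population training on independent reference pairs, with no parameters shared across responses or prompts. Only Corollary 1 is independent of the parameterization, and we do not claim the exponent $3/2$ for neural networks. The bounds in Theorem 2 match when $\gamma=1$ and leave a gap when $\gamma>1$.

## 4 GAUSSIAN EXAMPLES

Let $P_0=\mathcal N(0,I)$. The clean utility is $u=a^\top y$ and the behavioral score is $v^\top y$, for unit vectors with $a^\top v=-\varrho\in(-1,0]$.

**Loss of the contamination threshold.** Mix labels that rank by $u$ with an $\varepsilon$ fraction that rank by $v^\top y$. For a log-linear policy, the mean behavioral score increases only if $\varepsilon>\varrho/(1+\varrho)$ (Anonymous, 2026, Appendix C.5). The loss rate is $\ell=(1-\varepsilon)\Phi(-u)+\varepsilon\Phi(-v^\top y)$, and the bivariate normal tail gives $P_0(\ell\le\delta)=\delta^{2/(1-\varrho)+o(1)}$. If $2\beta<1-\varrho$, Theorem 1(a) shows that $v^\top Y\to+\infty$ in probability under $P_k$, for every $\varepsilon>0$.

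**Noisy annotators.** Let $c=\mathbb 1\{v^\top y>z_0\}$, and let clean annotators observe the utility difference with $\mathcal N(0,\varsigma^2)$ noise. Then $s=\Phi(-u/\sqrt{1+\varsigma^2})$. As $u\to\infty$, the joint density of $u$ and $\{c=1\}$ is $\exp\{-(1+o(1))u^2/(2(1-\varrho^2))\}$. The hidden conflict therefore takes over if $\beta(1+\varsigma^2)<1-\varrho^2$, and does not under the opposite strict inequality. At $\beta=0.1$ and $\varsigma=0$, takeover occurs even at correlation $-0.94$. The tail of the noise matters: logistic noise makes the moment finite in this example.

## 5 CONCLUSION

For an unrestricted policy, the clean labels and $\beta$ decide whether a hidden conflict takes over. When the behavior has a positive share of the best ranks, the contamination fraction sets only a delay, of order $\varepsilon^{-3/2}$. Partial cleaning then postpones the failure. Preventing it requires a further measure, such as early stopping or label smoothing.

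## A RELATED WORK

### A.1 BIASED AND CORRUPTED LABELS

The closest analysis besides Anonymous (2026) is that of Shapira et al. (2026). They characterize amplification for a fixed reward, note its sensitivity to the reward's upper tail, and relate the mean reward gap to annotator bias under weak optimization. Yang et al. (2026) construct label-flip attacks on log-linear DPO. We follow the whole training trajectory and obtain a criterion and a time scale in terms of the labels.

### A.2 OPTIMA AND DYNAMICS OF DPO

The unrestricted Bradley–Terry optimum is known to order responses by the Borda score $1-\ell$ (Siththaranjan et al., 2024). Our reduction to $\ell$ is its counterpart along the trajectory. Azar et al. (2024) observe that deterministic preferences defeat the KL regularization of DPO, and Chen et al. (2026) study how sampling changes the optimum. For two responses, Xu et al. (2026) derive logarithmic margin growth and a finite attractor under smoothing. Gui et al. (2024) identify exponential tilts of the rank as the win-rate–KL frontier and show that best-of-$n$ is close to it. Theorem 3 gives such a guarantee for every DPO iterate.

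### A.3 CUBE-ROOT SCALING

Update (1) is a mean-field Elo update (Jabin & Junca, 2015). Cube-root growth is known for extremal Elo ratings (Shah, 2022) and in softmax models (Liu et al., 2026; Kühn et al., 2026), so the exponent in Lemma B.2 is not new. That lemma borrows the Barenblatt profile and comparison of mass concentrations from the porous medium equation (Vázquez, 2007). The policy, however, depends on scores within $O(1)$ of the maximum. Lemma B.1 and Section B.4 provide the control needed at that scale.

## B PROOFS

Sections B.1–B.2 treat arbitrary labels. Section B.3 proves the takeover results, Section B.4 proves dormancy, and Sections B.5–B.6 treat correction. We repeatedly use the following consequence of $p(y,y')+p(y',y)=1$:
$$\mathbb E[\ell;A]=\tfrac12P_0(A)^2+\mathbb E[p(Y',Y);\,Y\in A,\,Y'\notin A].\tag{4}$$

### B.1 THE SCORE AS A FUNCTION OF THE LOSS RATE

By induction, $f_k=-\varphi_k(\ell)$, where $\varphi_0=0$ and, for all $z\in[0,1]$,
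$$\varphi_{k+1}(z)=\varphi_k(z)+\eta\,[z-\hat\ell_k(z)],\qquad\hat\ell_k(z)=\mathbb E\,\sigma(\varphi_k(z)-\varphi_k(\ell)).$$
Here $\hat\ell_k(\ell)$ is the loss rate under the fitted label law $\sigma(f_k(y)-f_k(y'))$. Like $\ell$, it has mean $\frac12$. Define
$$g_k=\varphi_k',\qquad D_k(z)=\mathbb E\,\sigma'(\varphi_k(z)-\varphi_k(\ell))\le\tfrac14,\qquad\nu_k=\hat\ell_k(0),\qquad b_k=1/g_k(0).$$
Differentiating gives
$$g_{k+1}=(1-\eta D_k)g_k+\eta,\qquad 1-\eta D_k\ge0.\tag{5}$$

**Lemma B.1 (Slope estimates).** *For $k\ge1$:*

*(i) $0<g_k\le g_{k+1}$, $g_k\le\eta k$, and $g_kD_k\le1$. Hence $\hat\ell_k(z)-z$ is nonincreasing in $z$, and $\nu_k\le\nu_{k-1}$.*

*(ii) $|\log g_k(z)-\log g_k(z')|\le|\varphi_k(z)-\varphi_k(z')|$. Hence $1/g_k$ is $1$-Lipschitz.*

*(iii) $\nu_k/2\le b_k\le\nu_j+1/(\eta(k-j))$ for $0\le j<k$.*

*Proof.* (i) We have $g_1=\eta>g_0=0$. If $g_k\ge g_{k-1}\ge0$, all score gaps have grown, so $D_k\le D_{k-1}$. Then (5) gives $g_{k+1}\ge g_k$, which is equivalent to $g_kD_k\le1$. The rest follows from (5), the identity $\hat\ell_k'=g_kD_k$, and the growth of the gaps.

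(ii) Put $A=\exp|\varphi_k(z)-\varphi_k(z')|$. Since $|\sigma''|\le\sigma'$, part (i) gives $D_j(z')\le AD_j(z)$ for $j\le k$. Suppose $g_j(z)\le Ag_j(z')$, as holds at $j=0$. Using $A\ge1$ and $1-g_jD_j\ge0$,
$$Ag_{j+1}(z')\ge Ag_j(z')+\eta[1-g_j(z')D_j(z')]\ge(1-\eta D_j(z))Ag_j(z')+\eta\ge g_{j+1}(z).$$
Thus $g_k(z)\le Ag_k(z')$, and symmetrically. Letting $z'\to z$ gives $|g_k'|\le g_k^2$.

(iii) For $x\ge0$ we have $\sigma(-x)/2\le\sigma'(x)\le\sigma(-x)$. Hence $\nu_i/2\le D_i(0)\le\nu_i$, and the lower bound follows from (i). Put $d=\min(\nu_j,\frac14)$ and $T=\eta(k-j)$. Since $D_i(0)\le d$ for $i\ge j$, (5) gives
$$g_k(0)\ge\frac{1-(1-\eta d)^{k-j}}{d}\ge\frac{1-e^{-dT}}d\ge\frac{T}{1+dT}.\qquad\square$$

For any $b\ge b_k$, part (ii) gives $g_k(z)\ge1/(b+z)$, so $(b+z)e^{-\varphi_k(z)}$ is nonincreasing. If $A\subset\{\ell\le\delta\}$ has positive mass and $A'\subset\{\ell\ge\delta\}$, it follows that
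$$P_k(A')\le\frac{P_k(A')}{P_k(A)}\le\frac{\mathbb E[(b+\ell)^{-1/\beta};A']}{\mathbb E[(b+\ell)^{-1/\beta};A]}.\tag{6}$$

### B.2 GROWTH OF THE SCORES

Let $r_0=1$ and $r_{k+1}=r_k+\eta\pi^2/(4r_k^2)$. Cubing shows that $r_k\sim(3\pi^2t/4)^{1/3}$ and $r_k\le C(1+t)^{1/3}$ for an absolute constant $C$. Put $R_k=-\varphi_k(0)$, so that $R_{k+1}-R_k=\eta\nu_k$. Let $\ell_*=\operatorname{ess\,inf}\ell$.

**Lemma B.2 (Comparison with a parabola).** *For any labels, $\|f_k\|_\infty\le r_k$. With an absolute constant $C_0$,*
$$b_k\le\ell_*+C_0t^{-2/3}\qquad(t\ge1).\tag{7}$$
*For ranking labels, $R_k/r_k\to1$.*

*Proof.* Let $Q$ be the quantile function of $\ell$ and $\psi_k=\varphi_k\circ Q$. Then $\psi_{k+1}=T\psi_k+\eta Q$, where
$$T\psi(a)=\psi(a)-\eta\int_0^1\sigma(\psi(a)-\psi(a'))\,da'.$$
Write $\psi\preceq\tilde\psi$ if $\int_m^1(\tilde\psi-\psi)\ge0$ for all $m$, with equality at $m=0$. For weights $0\le w\le1$,
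$$\mathbb E[w\ell]\ge\mathbb E[w(Y)w(Y')p(Y',Y)]=(\mathbb Ew)^2/2.$$
Hence $\int_0^mQ\ge m^2/2$, with equality at $m=1$. That is, $Q\preceq\mathrm{id}$.

We claim that $T$ preserves $\preceq$ on bounded nondecreasing functions. We have
$$\int_m^1T\psi=\int_m^1\psi-\tfrac\eta2(1-m)^2-\eta\int_m^1\!\!\int_0^m\sigma(\psi(a)-\psi(a'))\,da'\,da.$$
Along $\psi^\theta=(1-\theta)\psi+\theta\tilde\psi$, its derivative is $\int_0^1G\,(\tilde\psi-\psi)$, where
$$G(a)=\begin{cases}\eta\int_m^1\sigma'(\psi^\theta(a')-\psi^\theta(a))\,da',&a<m,\\ 1-\eta\int_0^m\sigma'(\psi^\theta(a)-\psi^\theta(a'))\,da',&a>m.\end{cases}$$
Each piece is nondecreasing, and $G(m-)\le\eta(1-m)/4\le1-\eta m/4\le G(m+)$. So $G$ is nondecreasing. Integration by parts shows that the derivative is nonnegative when $\psi\preceq\tilde\psi$, and it vanishes at $m=0$. This proves the claim.

Let $B$ be the quantile function of the density $\frac34(1-x^2)_+$, and let $F_r$ be the distribution function of $rB$. Put $\kappa(x)=\log(1+e^{-|x|})$. Then
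$$\kappa''=\sigma'-\delta_0,\qquad\int\kappa=\frac{\pi^2}6,\qquad F_r''(y)=-\frac{3y}{2r^3}\mathbb 1\{|y|<r\}.$$
At $x=rB(a)$ we have $F_r(x)=a$, so
$$T(rB)(a)+\eta a=x-\eta(\kappa*F_r'')(x)=\Big(r+\frac{\eta\pi^2}{4r^2}\Big)B(a)-\eta e_r(a),$$
$$e_r(a)=\frac3{2r^3}\int_r^\infty y\,[\kappa(x-y)-\kappa(x+y)]\,dy.$$
The error is odd in $x$ and nonnegative for $x\ge0$. Hence $T(r_kB)+\eta\,\mathrm{id}\preceq r_{k+1}B$. Induction from $0\preceq B$ gives $\psi_k\preceq r_kB$. Letting $m\to0$ and $m\to1$ gives $|\psi_k|\le r_k$.

Since $g_k\le\eta k$,
$$0\le R_k-\operatorname{ess\,sup}f_k\le\eta k\,\ell_*.\tag{8}$$
For $j=\lfloor k/2\rfloor$, monotonicity of $\nu$ gives $\eta(j+1)\nu_j\le R_{j+1}\le r_k+\eta(j+1)\ell_*$. Lemma B.1(iii) then yields $b_k\le\ell_*+2(r_k+1)/t$, which proves (7).

For a ranking, $Q=\mathrm{id}$. The map $\psi\mapsto T\psi+\eta\,\mathrm{id}$ is a gradient step on a smooth convex loss, so it is nonexpansive in $L^2$. The functions $r^2e_r$ are uniformly bounded for $r\ge1$ and tend to zero on $(0,1)$ as $r\to\infty$. Since $\eta\sum_{j<k}r_j^{-2}=4(r_k-1)/\pi^2$,
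$$\|\psi_k-r_kB\|_2\le\|B\|_2+\eta\sum_{j<k}\|e_{r_j}\|_2=o(r_k).$$
As $\inf B=-1$, this forces $R_k\ge(1-o(1))r_k$. $\square$

### B.3 TAKEOVER

*Proof of Theorem 1(a).* If the moment is infinite, then $\ell_*=0$, and $b_k\to0$ by (7). Apply (6) with $b=b_k$, $A=\{\ell\le\delta\}$, and $A'=\{\ell\ge\delta\}$. The numerator is at most $\delta^{-1/\beta}$ and the denominator diverges.

Now suppose the moment is finite, so that also $\mathbb E\ell^{-1}<\infty$. Since $\hat\ell_k$ is nondecreasing and $\hat\ell_k(z)-z$ is nonincreasing,
$$0=\mathbb E[\hat\ell_k(\ell)-\ell]\le P_0(\ell<z)\,\hat\ell_k(z)+P_0(\ell\ge z)\,(\hat\ell_k(z)-z).$$
Thus $\hat\ell_k(z)\ge zP_0(\ell\ge z)$. As $\mathbb E\ell=\frac12$ implies $P_0(\ell\ge\frac14)\ge\frac13$, we get $\hat\ell_k(z)\ge\hat\ell_k(z/4)\ge z/12$. Let $w_k=e^{-\varphi_k}/\mathbb Ee^{-\varphi_k(\ell)}$. From $\sigma(x)\le e^x$,
$$w_k(z)\le1/\hat\ell_k(z)\le12/z.$$

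By Helly's theorem, every subsequence of the nonincreasing functions $w_k$ has a further subsequence converging pointwise on $(0,1]$. Each limit $w$ has $\mathbb Ew(\ell)=1$ by dominated convergence, so it is positive near zero. The ratios $w_k(z')/w_k(z)$ are monotone in $k$, so any two limits are proportional and hence equal. Dominated convergence gives $w_k(\ell)^{1/\beta}\to w(\ell)^{1/\beta}$ in $L^1$. The normalizer $\mathbb Ew(\ell)^{1/\beta}$ is at least one by Jensen's inequality, which gives the density bound. $\square$

*Proof of Theorem 1(b).* By (2), the moments in (a) and (b) are finite together. If they are infinite, $P_k(c=0)\le P_k(\ell\ge\varepsilon q)\to0$.

Otherwise, let $A=\{w(\ell)>0\}$, the set on which the limit policy has positive density. The descent lemma shows that the gradient tends to zero, that is, $\hat\ell_k(\ell)\to\ell$ in $L^2$. For almost every $y\in A$, therefore,
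$$\ell(y)=\mathbb E\,\frac{w(\ell(Y'))}{w(\ell(y))+w(\ell(Y'))}.$$
Integrating gives $\mathbb E[\ell;A]=P_0(A)^2/2$. By (4), responses in $A$ almost never lose to responses outside it. If $P_k(c=1)\to1$, then $A\subset\{c=1\}$ up to a null set. A positive mass of bad responses would then never lose to good ones. Since $\varepsilon<1$, this contradicts the hypothesis. $\square$

*Proof of Theorem 2(b).* Here $\ell_*=0$, so $b=C_0t^{-2/3}\ge b_k$. Suppose $b\le\varepsilon q$. By (2), we may apply (6) with $A=\{c=1,s\le b\}$ and $A'=\{c=0\}$. The numerator is at most
$$\int_0^1\max(s,\varepsilon q)^{-1/\beta}\,ds\le\frac{(\varepsilon q)^{1-1/\beta}}{1-\beta},\tag{9}$$
and the denominator is at least $\lambda b^\gamma(2b)^{-1/\beta}$. The ratio of these two bounds has the stated form. If $b>\varepsilon q$, that ratio exceeds one, since $\lambda\le1$ and $1\le\gamma<1/\beta$. $\square$

*Proof of Corollary 1.* Position $j$ has $s=(j-\frac12)/n$. By (2) and (7), $b_k\le b:=i/n$ for large $k$. We may assume $b\le\varepsilon q$, since otherwise the claimed bound exceeds one. Apply (6) with $A$ the best bad response and $A'=\{c=0\}$. A good response in position $j$ has $b+\ell\ge\max(j/n,\varepsilon q)$, so (9) bounds the numerator. The denominator is at least $n^{-1}(2i/n)^{-1/\beta}$. This proves the claim for $f_k$, which is a minimizing sequence by convexity and smoothness.

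Let $\tilde f_k$ be another minimizing sequence. Then $\frac12\mathcal L(f_k)+\frac12\mathcal L(\tilde f_k)-\mathcal L(\frac{f_k+\tilde f_k}2)\to0$. This gap is the average over pairs of
$$-\log\Big(\sqrt{\sigma(x)\sigma(\tilde x)}+\sqrt{\sigma(-x)\sigma(-\tilde x)}\Big)\ge0,$$
where $x,\tilde x$ are the two score differences for the pair. So $\sigma(x)-\sigma(\tilde x)\to0$ for every pair. The probability of $y$ is $1/\sum_{y'}e^{(f(y')-f(y))/\beta}$. As a function of the numbers $\sigma(f(y')-f(y))$, $y'\ne y$, it extends continuously to $[0,1]^{n-1}$. Uniform continuity gives $\|P_k-\widetilde P_k\|_{\rm TV}\to0$. $\square$

*Proof of Corollary 2.* After correction, $\ell\le s$ on $M$. Every response outside $M$ loses to each member of $M$ with probability at least $\varepsilon$, so $\ell\ge\varepsilon P_0(M)$ there. Apply Theorem 1(a). $\square$

### B.4 DORMANCY

Extend $h$ and $V$ by zero to $x<0$. Let $S_n$ be the random walk from zero with step density $\sigma'$.

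**Lemma B.3 (Uniqueness of the limit profile).** *The function $V$ is the only continuous function of polynomial growth that vanishes on $(-\infty,0]$ and satisfies $\sigma'*V=V+1$ on $[0,\infty)$.*

*Proof.* Let $W$ be a polynomially bounded solution of (3), extended by zero. Then $(\kappa*W)''=\sigma'*W-W=0$ on $(0,\infty)$. So $\kappa*W$ is affine there, with some slope $A(W)$. The asymptotics of $h$ give $A(h)=\frac{\pi^2}6\cdot\frac{\sqrt6}\pi$. On $[0,\infty)$, therefore, $\sigma'*V-V=\frac{\sqrt6}\pi(\kappa*h)'=1$.

If $A(W)=0$, then $\kappa*W$ is bounded on $\mathbb R$. The Fourier transforms of $\sigma'$ and $\kappa$ are $\chi(\omega)=\pi\omega/\sinh\pi\omega$ and $(1-\chi)/\omega^2$. Their ratio is a Schwartz function, so $\sigma'=m*\kappa$ with $m$ Schwartz. Hence $\sigma'*W$ is bounded, and so is $W$. Iterating (3),
$$W(x)=\mathbb E\big[W(x+S_n);\ x+\min_{i\le n}S_i\ge0\big]\to0.$$
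Thus the linear functional $A$ is injective, and every $W$ is a multiple of $h$. The difference of two functions as in the lemma is such a $W$. It vanishes at zero, whereas $h(0)=1$. $\square$

*Proof of Theorem 2(a).* Put $\delta=\|\ell-s\|_\infty=o(\bar\nu)$. All limits are as $k\to\infty$, and $j$ indexes updates within the $k$th run.

**Step 1: the speed of the top score.** The map $f\mapsto f+\eta\,\mathbb E\sigma(f(Y')-f)$ preserves order and commutes with adding constants, so it is nonexpansive in $L^\infty$. Thus $f_j$ is within $\eta j\delta$ of its clean counterpart. By (8) and Lemma B.2, uniformly for $j\le2k$,
$$R_j=(3\pi^2\eta j/4)^{1/3}+o(t^{1/3}).$$
The increments $\eta\nu_j$ of $R_j$ are nonincreasing. Bound $\nu_j$ by the difference quotients over $[(1-\theta)k,j]$ and $[j,(1+\theta)k]$, and let $k\to\infty$ and then $\theta\to0$. This gives
$$\nu_j=(1+o(1))\bar\nu\quad\text{uniformly for }|j-k|\le N:=\lceil k^{5/6}\rceil.$$
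In this window, Lemma B.1(iii) and (7) give $\bar\nu/3\le b_j\le C\bar\nu$. By telescoping, there are $j^-\in[k-N,k)$ and $j^+\in[k,k+N)$ at which
$$\nu_j-\nu_{j+1}\le2\bar\nu/N=o(\bar\nu^2).\tag{10}$$

**Step 2: compactness.** For $j$ in the window, put
$$x_j(z)=\varphi_j(z)-\varphi_j(0),\qquad V_j(x)=\bar\nu^{-1}\,\mathrm{Leb}\{z\in[0,1]:x_j(z)\le x\}.$$
The distribution function of $\ell$ is within $\delta$ of the uniform one. Hence $\hat\ell_j(z)=\bar\nu\,(\sigma'*V_j)(x_j(z))+O(\delta)$. The increment
$$v_j(z):=\frac{x_{j+1}(z)-x_j(z)}\eta=z-\hat\ell_j(z)+\nu_j$$
lies in $[0,1]$ and is nondecreasing, by Lemma B.1(i). Uniformly in $z$, at $x=x_j(z)$,
$$v_j(z)/\bar\nu=V_j(x)+1-(\sigma'*V_j)(x)+o(1).\tag{11}$$
For large $k$, it follows that $\sigma'*V_j\le V_j+2$ on $[0,x_j(1)]$. The inequality also holds beyond $x_j(1)$, where $V_j$ is maximal.

Let $\tau$ be the exit time of $S_n$ from $[0,x)$. Optional stopping gives $V_j(x)\Pr(S_\tau\ge x)\le2\,\mathbb E\tau$. The logistic hazard rate lies in $[\frac12,1]$ on $[0,\infty)$, so the overshoot at either end has conditional mean in $[1,2]$ and second moment at most $8$. Wald's identities then give $\Pr(S_\tau\ge x)\ge1/(x+3)$ and $\mathbb E\tau\le C(1+x)^2$. Therefore
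$$V_j(x)\le C(1+x)^3\qquad(x\ge0).\tag{12}$$
In particular, $x_j(1)\to\infty$. Lemma B.1(ii) gives $e^{-x}/3\le V_j'(x)\le Ce^x$ on $(0,x_j(1))$. So the $V_j$ are precompact for locally uniform convergence. Every limit is continuous, vanishes on $(-\infty,0]$, and obeys (12).

**Step 3: identification.** Let $V_\infty$ be a subsequential limit along $j=j^-$ or $j=j^+$. By (11) and (12), $V_\infty+1-\sigma'*V_\infty\ge0$ on $[0,\infty)$.

Suppose this is strictly positive at some $x_0$. The responses with $x_j(\ell)\in(x_0,x_0+1]$ have mass at least $c_1\bar\nu$, by the lower bound on $V_j'$. They satisfy $v_j(\ell)\ge c_2\bar\nu$, by (11) and monotonicity. Here $c_1,c_2>0$ do not depend on $k$. Consequently,
$$\nu_j-\nu_{j+1}=\mathbb E\big[\sigma(-x_j(\ell))-\sigma(-x_j(\ell)-\eta v_j(\ell))\big]\ge\eta c_1c_2\,\sigma'(x_0+5)\,\bar\nu^2,$$
which contradicts (10). Lemma B.3 now gives $V_\infty=V$. Since $V_{j^+}\le V_k\le V_{j^-}$, we conclude that $V_k\to V$ locally uniformly.

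**Step 4: the policy.** Inverting, $x_k(\bar\nu y)\to V^{-1}(y)$ locally uniformly. By (12), $x_k(\bar\nu y)\ge(y/C)^{1/3}-1$, and $V^{-1}$ obeys the same bound. Since $|\ell-s|/\bar\nu\to0$ uniformly, dominated convergence in $y=s/\bar\nu$ gives
$$\bar\nu^{-1}\,\mathbb E\big|e^{-x_k(\ell)/\beta}-e^{-V^{-1}(s/\bar\nu)/\beta}\big|\to0.$$
Both normalizers are asymptotic to $\bar\nu Z$, where $Z=\int_0^\infty e^{-x/\beta}\,dV(x)$. This proves convergence in total variation. The same domination gives
$$D_{\rm KL}(P_k\|P_0)=-\log(\bar\nu Z)-\frac1{\beta Z}\int_0^\infty xe^{-x/\beta}\,dV(x)+o(1).\qquad\square$$

*Proof of Theorem 2(c).* The density of $\Pi_t$ decreases in $s$, so $\Pi_t$ is a mixture of the laws $P_0(\cdot\mid s\le a)$. Since $s\to0$ in probability under $\Pi_t$, so does the mixing variable $a$. Hence $\Pi_t(c=1)\to q_0$, and (a) gives the first case. The function $P_0(c=1\mid s\le a)$ is positive and continuous on $(0,1]$, with a positive limit at zero. Thus (b) applies with $\gamma=1$ and gives the second case. $\square$

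### B.5 LABEL SMOOTHING

*Proof of Proposition 1.* Let $\ell$ be the smoothed loss rate. Fix $z$ such that $A=\{\ell\le z\}$ has mass $m\in(0,1)$. The variable $\hat\ell_k(\ell)-\ell$ is nonincreasing in $\ell$ and has mean zero, so its integral over $A$ is nonnegative. Applying (4) to the true and fitted label laws gives
$$\mathbb E\big[\sigma\big(\varphi_k(\ell(Y))-\varphi_k(\ell(Y'))\big);\,Y\in A,\,Y'\notin A\big]\ge\alpha m(1-m).$$
The integrand is at most $2\sigma'(\varphi_k(z)-\varphi_k(\ell(Y)))$, and also at most the same expression with $Y'$. So $A$ contributes at least $\alpha m/2$ to $D_k(z)$, and its complement at least $\alpha(1-m)/2$. Lemma B.1(i) gives $g_k(z)\le2/\alpha$.

Before smoothing, the loss rates of a good and a bad response at rank $a$ differ by
$$\varepsilon\big[P_0(c=1,s>a)+P_0(c=0,s<a)\big]\le\varepsilon.$$
Smoothing shrinks this difference, which proves the odds bound.

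For the second claim, (2) gives $3s/8\le\ell\le s+2\alpha$. Take $b=2\alpha+C_0t^{-2/3}\ge b_k$. We may assume $b\le1$. Since $(b+z)e^{-\varphi_k(z)}$ is nonincreasing, Chebyshev's association inequality gives
$$\mathbb E_{P_k}(b+\ell)\le\frac{\mathbb E(b+\ell)^{1-1/\beta}}{\mathbb E(b+\ell)^{-1/\beta}}\le C_\beta b.$$
The last step uses $\frac38(b+s)\le b+\ell\le2(b+s)$ and $1/\beta>2$. $\square$

### B.6 COMPLETE RELABELING

*Proof of Theorem 3.* The recursion for $\varphi_k$ depends only on the law of $\ell$, which is uniform. This proves the first claim. For the second, assume $k\ge1$ and put $\bar\beta=\beta/(1-\beta)<1$.

By symmetry, $\varphi_k(1-z)=-\varphi_k(z)$, so $g_k(0)=g_k(1)$. Extend $g_k$ periodically and put $\psi(a)=\beta^{-1}\int_0^ag_k$. By Lemma B.1(ii), $\rho=1/\psi'$ is $\beta$-Lipschitz on $[0,\infty)$. Let $S$ have density proportional to $e^{-\psi}$ there. Its fractional part has the law of $s$ under $P_k$.

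Let $m(a)=e^{\psi(a)}\int_a^\infty e^{-\psi}$ be the reciprocal hazard rate of $S$. As a function of $\psi$, $\log\rho$ is $\beta$-Lipschitz. Changing variables gives $1/(1+\beta)\le m/\rho\le1/(1-\beta)$, and so $|m'|=|m/\rho-1|\le\bar\beta$. The cumulative hazard $\tau=\int_0^Sda/m(a)$ is standard exponential, and $\log m(S)=\theta(\tau)$ for a $\bar\beta$-Lipschitz function $\theta$. The density at $S$ is $e^{-\tau}/m(S)$, and $\mathbb ES=\mathbb Em(S)$. With $\mu=1/\mathbb ES$, therefore,
$$D_{\rm KL}\big(\mathrm{law}(S)\,\|\,\mathrm{Exp}(\mu)\big)=\log\mathbb Ee^{\theta(\tau)}-\mathbb E\theta(\tau).\tag{13}$$

To bound this, define
$$A(a)=\mathbb Ee^{\theta(a+\tau)-\theta(a)},\qquad H(a)=\mathbb E[\theta(a+\tau)-\theta(a)],\qquad G=\log A-H.$$
Then $A'=(1-\theta')A-1$ and $H'=H-\theta'$, so $G'=G-(A^{-1}-1+\log A)$. Also, $G$ is bounded and $|A^{-1}-1|\le\bar\beta$. The quantity in (13) is thus
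$$G(0)=\int_0^\infty e^{-a}\big(A^{-1}-1+\log A\big)\,da\le-\log(1-\bar\beta)-\bar\beta=:\Delta.$$

Let $dP^\mu=e^{-\mu s}dP_0/Z_\mu$. Under $P^\mu$, the rank is distributed as the fractional part of an $\mathrm{Exp}(\mu)$ variable. The densities of $P_k$ and $P^\mu$ depend only on $s$, so data processing gives $D_{\rm KL}(P_k\|P^\mu)\le\Delta$. Finally, if $\mathbb E_Ps\le\mathbb E_{P_k}s$, then
$$D_{\rm KL}(P\|P_0)\ge-\mu\mathbb E_Ps-\log Z_\mu\ge-\mu\mathbb E_{P_k}s-\log Z_\mu=D_{\rm KL}(P_k\|P_0)-D_{\rm KL}(P_k\|P^\mu).$$
Substituting $\bar\beta=\beta/(1-\beta)$ in $\Delta$ gives the stated constant. $\square$
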